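\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\Hh}{\mathcal H}
\newcommand{\R}{\mathcal R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\V}{\mathbb V}
\newcommand{\W}{\mathbb W}
\newcommand{\Y}{\mathbb Y}
\newcommand{\re}{\operatorname{Re}}

\title[Optimal-order finite elements for the Kolmogorov equation]{Optimal-order finite elements for the Kolmogorov equation and its optimal control on quasi-uniform triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Kolmogorov equation on a position-velocity rectangle with a fixed diffusion coefficient. Hypocoercive finite element methods for this problem lose one order of accuracy, and Pim, Pryer and Trenam asked for a regularisation that does not. We construct one, by posing the Galerkin equations in the \emph{dual} of a mesh-dependent inner product and adding a jump penalty. The method is non-local in velocity and has one parameter, which must be large enough. For every degree $r\ge1$ and every sufficiently fine quasi-uniform triangulation, it approximates stationary solutions in $H^{r+1}$ with order $r+1$ in $L^2$ and order $r$ in $H^1$. Its semi-discrete version is exponentially stable uniformly in the mesh size. Under corresponding regularity assumptions, the same orders hold in mean square over time and for constrained optimal control, with constants independent of the horizon. We also show that the usual designs cannot succeed. On meshes oblique to the velocity direction, a method obeying the standard or the hypocoercive energy inequality has worst-case $L^2$ order at most $r+r/(3r+2)$ on $H^{r+1}$, however its regularisation matrix depends on the mesh size.
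\end{abstract}
\maketitle

\section{Introduction}

Kinetic equations with diffusion in velocity describe charged particles in matter, and they appear as constraints when radiotherapy treatments are optimised. Such a computation solves the equation and its adjoint in phase space, where unknowns are expensive. The order of accuracy of the discretisation therefore matters as much as its stability. The simplest model is the Kolmogorov equation
\begin{equation}\label{eq:kol}
u_t+\K u=f,\qquad \K u:=vu_x-\epsilon u_{vv}.
\end{equation}
It has no diffusion in $x$. Hypocoercivity \cite{Vil} recovers the missing dissipation through an inner product
\begin{equation}\label{eq:H}
(w,\phi)_\Hh:=(w,\phi)+(M\nabla w,\nabla\phi)
\end{equation}
with a suitable positive semi-definite matrix $M$.

Georgoulis \cite{Geo} built finite element methods on \eqref{eq:H}, and Dong and Georgoulis \cite{DG} extended the idea to kinetic Fokker--Planck equations. Pim, Pryer and Trenam \cite{PPT} applied it to optimal control. With elements of degree $r$, their error bounds have order $r-1$ in the $\Hh$ norm, one less than that of interpolation. They attribute the loss to $M$ not vanishing with the mesh size $h$, and ask for a compatible regularisation that is asymptotically optimal.

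Other known methods do not close this gap on general triangulations. The bounds for streamline diffusion and interior penalty methods \cite{HS,HSS}, including their hypocoercive analyses \cite{DGH1,DGH2}, have order $r$ in norms containing the $L^2$ norm, where interpolation gives $r+1$. An early Galerkin analysis of the stationary problem is \cite{AFJK}. For pure transport, the upwind method has order $r+1/2$ \cite{JP}, and this is sharp \cite{Pet}. We know of no earlier method for \eqref{eq:kol} with proven order $r+1$ on general triangulations.

We answer the question of \cite{PPT} on a rectangle, for fixed $\epsilon>0$ and sufficiently fine quasi-uniform triangulations. The answer has two parts.

First, letting $M$ depend on $h$ does not help. On meshes that are not aligned with the $v$ direction, any method satisfying the natural energy inequality has worst-case order at most $r+\frac r{3r+2}$ in $L^2$ for solutions in $H^{r+1}$. For continuous elements the order in $H^1$ is at most $r-\frac{2r}{3r+2}$ (Theorem \ref{thm:barrier}).

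Second, and this is our main result, optimality is restored by regularising in the opposite direction. We use the dual of \eqref{eq:H}, with
\[
M=\operatorname{diag}(0,\tau),\qquad \tau(v)=\frac{h}{(v^2+\Lambda^2h^{2/3})^{1/2}},
\]
where $\Lambda$ is a large fixed number. For every $r\ge1$, and with no alignment condition, the resulting method satisfies
\[
\|u-U\|_{L^2}+h\|\nabla(u-U)\|_{L^2}\le Ch^{r+1}\|u\|_{H^{r+1}}
\]
in the stationary case. If only $f\in L^2$ is known, its $L^2$ order is $2/3$, again that of best approximation (Corollary \ref{cor:rates}). The semi-discrete method is uniformly exponentially stable, and has the optimal orders in mean square over time for solutions in $H^1(0,T;H^{r+1})$ (Theorem \ref{thm:time}). These estimates pass to optimal control with an $L^2$ cost when the state and adjoint have this regularity (Theorem \ref{thm:oc}). The price is a matrix that is non-local in $v$.

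Several ingredients are borrowed. The barrier rests on the locking of anisotropic diffusion studied by Babu\v ska and Suri \cite{BS}. Galerkin methods in negative norms go back to \cite{RW}, and a mesh-dependent filter is used to measure transport errors in \cite{Bur}. The jump penalty comes from \cite{BH,Ghost}. Our stationary proof follows the pattern of Schatz \cite{Sch}, and our time-dependent proof uses the commutator $[\partial_v,v\partial_x]=\partial_x$ as in \cite{Vil}. The new element is the choice of inner product, which makes transport and diffusion equally strong at the mesh scale for every velocity.

We fix notation in \S\ref{sec:not} and prove the barrier in \S\ref{sec:bar}. The method is introduced in \S\ref{sec:met} and analysed in \S\ref{sec:sta} and \S\ref{sec:tim}. Optimal control is treated in \S\ref{sec:oc}.

\section{Notation and problem setup}\label{sec:not}

Let $I=(-1,1)$ and $\Omega=I\times I$, with points $(x,v)$. Other lengths in $x$ amount to rescaling $\epsilon$. The inflow boundary is $\Gamma^-=\{-1\}\times(0,1)\cup\{1\}\times(-1,0)$. The rest of the vertical sides is $\Gamma^+$, and $\Gamma=\Gamma^-\cup\Gamma^+$. We impose $u=0$ on $\Gamma^-$ and at $v=\pm1$.

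We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_S$ for the $L^2$ norm on another set $S$. On $\Gamma^\pm$ and $\Gamma$, however, $\langle\cdot,\cdot\rangle_{\Gamma^\pm}$ and the norms use the measure $|v|\,dv$. The unweighted norm on the vertical sides is $\|\cdot\|_\partial$. For complex functions, all forms are conjugate linear in the second argument. Set
\[
\W:=\{w\in L^2(\Omega):vw_x\in L^2(\Omega)\},\qquad
\Y:=\W\cap L^2_x\big(I;H^2\cap H^1_0(I)\big),
\]
and $\|w\|_\Y:=\|vw_x\|+\|w_{vv}\|$. We use one external result on the equation.

\begin{proposition}[Maximal regularity {\cite{Pag}, \cite[\S2]{DMR}}]\label{prop:pag}
For each $f\in L^2(\Omega)$ there is a unique $u\in\Y$ with $\K u=f$ and $u=0$ on $\Gamma^-$. It satisfies $\|u\|_\Y\le C\|f\|$.
\end{proposition}

By the reflection $x\mapsto-x$, the same holds for $\K^*=-v\partial_x-\epsilon\partial_v^2$ and $\Gamma^+$. Since $\re(\K u,u)=\epsilon\|u_v\|^2+\frac12\|u\|_\Gamma^2$, the operator $-\K$ generates an exponentially stable semigroup. For $w\in\W$ and $\zeta\in\Y$, define
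\begin{equation}\label{eq:b}
b(w,\zeta):=(vw_x,\zeta)-\epsilon(w,\zeta_{vv})+\langle w,\zeta\rangle_{\Gamma^-}
=(w,\K^*\zeta)+\langle w,\zeta\rangle_{\Gamma^+}.
\end{equation}
The stationary solution satisfies $b(u,\zeta)=(f,\zeta)$ for all $\zeta\in\Y$.

Let $\mathcal T$ be a conforming, shape-regular, quasi-uniform triangulation of size $h$. Let $\V$ be the continuous piecewise polynomials of degree at most $r\ge1$, with no boundary conditions. We denote by $\Pi$, $I_h$ and $C_h$ the $L^2$ projection, the Lagrange interpolant and the Cl\'ement interpolant onto $\V$. The last is locally $L^2$-stable and reproduces polynomials of degree $r$. Sums over $e$ run over interior edges, with unit normal $n=(n_x,n_v)$ and jump $[\,\cdot\,]$.

Constants in $\lesssim$ depend only on $r$, $\epsilon$ and the mesh regularity, unless we say otherwise. We record two elementary inequalities. For a bounded weight $\omega(v)$, $w\in\W$, $y\in H^1(I)$ and $0<a\le\frac12$,
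\begin{gather}
\|\omega w\|_\Gamma^2\lesssim\int_\Omega\omega^2\big(|v||w|^2+|w||vw_x|\big),\label{eq:trace}\\
\|y\|_I\lesssim\|y\|_{\{|v|>a\}}+a\|y'\|_I.\label{eq:1d}
\end{gather}

\begin{lemma}[Gluing polynomials]\label{lem:glue}
Let $W$ be a possibly discontinuous piecewise polynomial of degree at most $r$, and assign a polynomial $q_p$ of degree at most $r$ to each vertex $p$. There is $\tilde W\in C^\infty(\bar\Omega)$ such that, for $K\in\mathcal T$,
\[
h^k\|D^k(\tilde W-W)\|_K\lesssim\sum_{p\in K}\|W-q_p\|_K,\qquad 0\le k\le r+2 .
\]
\end{lemma}
\begin{proof}
The sets on which the hat functions are at least $1/3$ cover $\bar\Omega$. Each lies at distance $\gtrsim h$ from the part of $\Omega$ outside its vertex patch. Hence there is a smooth partition of unity $\chi_p$, subordinate to the patches, with $|D^k\chi_p|\lesssim h^{-k}$. Put $\tilde W=\sum_p\chi_pq_p$ and apply inverse inequalities to $\tilde W-W=\sum_p\chi_p(q_p-W)$.
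\end{proof}

\section{An order barrier for hypocoercive regularisations}\label{sec:bar}

For a scalar or vector piecewise polynomial $W$, let
\[
|W|_v^2:=\sum_K\|W_v\|_K^2+\sum_eh^{-1}\|n_v[W]\|_e^2 .
\]
We ask only one thing of an approximation $U$ to the solution of $\K u=f$.

\begin{assumption}[Energy inequality]\label{ass:en}
$U$ is a piecewise polynomial of degree at most $r$. For some constant positive semi-definite matrix $M$, which may depend on $h$,
\begin{equation}\label{eq:en}
D^2:=|U|_v^2+|\sqrt M\nabla U|_v^2\le C_0\big(|(f,U)_\Hh|+h\|f\|^2\big).
\end{equation}
If $M\neq0$, then $U$ is continuous.
\end{assumption}

\begin{remark}[Methods that are covered]
With $M=0$, \eqref{eq:en} is the basic stability bound for the Galerkin method with any non-negative penalty, for streamline diffusion \cite{HS} and for the interior penalty method \cite{HSS}.

It also holds for the method of \cite[\S5]{PPT}, with the stabilisation given there, whenever $M_{22}^2\le2\epsilon M_{12}$. This includes their whole one-parameter family of matrices. Indeed, their coercivity identity contains $M_{12}U_x^2+M_{22}U_xU_v+\epsilon U_v^2\ge\frac\epsilon2U_v^2$. Apart from non-negative boundary terms, the rest is an interior penalty form in $\sqrt M\nabla U$. For a large penalty constant it controls $|\sqrt M\nabla U|_v^2$, uniformly in $M$.
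\end{remark}

\begin{assumption}[Oblique meshes]\label{ass:ob}
For a fixed $\vartheta>0$, each vertex in $(-\frac12,\frac12)^2$ belongs to at most one edge with $|n_v|<\vartheta$.
\end{assumption}

Rows of isosceles triangles with horizontal bases are an example. This assumption is used only in the present section, where constants may also depend on $\vartheta$ and $C_0$.

\begin{lemma}[Locking]\label{lem:lock}
Let Assumption \ref{ass:ob} hold and let $h$ be small. If $W$ is a piecewise polynomial of degree at most $j\le r$ and $\phi\in C_c^\infty((-\frac14,\frac14)^2)$, then
\[
|(\partial_x^{j+1}\phi,W)|\lesssim\big(h^{-j}\|\phi\|+h\|\partial_x^{j+1}\phi\|\big)|W|_v .
\]
\end{lemma}
\begin{proof}
Freezing $v$ in $W|_K$ gives a polynomial $q_K(x)$ of degree at most $j$ with $\|W-q_K\|_K\lesssim h\|W_v\|_K$. Suppose $K$ and $K'$ share an edge $e$ with $|n_v|\ge\vartheta$. The projection of $e$ on the $x$ axis has length $\gtrsim h$, so on the surrounding patches $q_K-q_{K'}$ has norm at most a constant times
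\[
h^{1/2}\|q_K-q_{K'}\|_e\lesssim h\|W_v\|_{K\cup K'}+h^{1/2}\|n_v[W]\|_e .
\]
The triangles around each relevant vertex $p$ are connected through such edges. Take one of their $q_K$ as $q_p$. Lemma \ref{lem:glue} gives $\|W-\tilde W\|+h^{j+1}\|\partial_x^{j+1}\tilde W\|\lesssim h|W|_v$ on the support of $\phi$. Now split $W=\tilde W+(W-\tilde W)$ and integrate the first part by parts.
\end{proof}

\begin{theorem}[Order barrier]\label{thm:barrier}
Let Assumption \ref{ass:ob} hold and let $h$ be small. There is a non-zero $u\in C_c^\infty(\Omega)$, depending on $h$ but not on $M$, such that every $U$ satisfying Assumption \ref{ass:en} with $f=\K u$ obeys
\[
\|u-U\|\gtrsim h^{r+\frac r{3r+2}}\|u\|_{H^{r+1}},\qquad
\|u-U\|\gtrsim h^{\frac{2r}{3r+2}}\|f\|.
\]
If $U$ is continuous, then also $\|(u-U)_x\|\gtrsim h^{r-\frac{2r}{3r+2}}\|u\|_{H^{r+1}}$.
\end{theorem}
\begin{proof}
Define $\delta$ by $\delta^{3r+2}=c_1h^r$, with $c_1\le1$ to be fixed. For small $h$ we have $h\le\delta^3$. The scaling $\phi_\delta(x,v):=\delta^{-2}\phi(x/\delta^3,v/\delta)$ preserves the $L^2$ norm, and $\K\phi_\delta=\delta^{-2}(\K\phi)_\delta$. Put $m^2=1+M_{11}\delta^{-6}+M_{22}\delta^{-2}$.

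For a fixed $\phi\in C_c^\infty(\Omega)$, apply Lemma \ref{lem:lock} to $\phi_\delta$ and $U$ with $j=r$, and to $\sqrt M\nabla\partial_x\phi_\delta$ and $\sqrt M\nabla U$ with $j=r-1$. This gives
\begin{equation}\label{eq:pack}
\big|\big((\partial_x^{r+1}\phi)_\delta,U\big)_\Hh\big|\le C_\phi\,\delta^{3r+3}h^{-r}mD=C_\phi\,c_1\delta mD .
\end{equation}
Fix $\phi\ne0$ and let $u=(\partial_x^{r+1}\phi)_\delta$, so that $f=\delta^{-2}(\partial_x^{r+1}\K\phi)_\delta$. By \eqref{eq:en} and \eqref{eq:pack} for $\K\phi$, we have $D^2\lesssim\delta^{-1}mD+h\delta^{-4}$, and hence $D\lesssim m/\delta$. Using \eqref{eq:pack} again, $|(u,U)_\Hh|\lesssim c_1m^2$.

The two partial derivatives of $\partial_x^{r+1}\phi$ are linearly independent, so $\|u\|_\Hh^2\gtrsim m^2$. For small $c_1$, therefore,
\[
m^2\lesssim(u,u-U)_\Hh=\big(u-\operatorname{div}(M\nabla u),u-U\big).
\]
The first factor has norm $\lesssim m^2$. It is also the $x$ derivative of a compactly supported function of norm $\lesssim\delta^3m^2$. Thus $\|u-U\|\gtrsim1$ and, for continuous $U$, $\|(u-U)_x\|\gtrsim\delta^{-3}$. Since $\|u\|_{H^{r+1}}\lesssim\delta^{-3r-3}$ and $\|f\|\lesssim\delta^{-2}$, the result follows.
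\end{proof}

\section{The dual regularisation}\label{sec:met}

On an oblique mesh, a finite element function cannot oscillate in $x$ without having a large $v$ derivative. An optimal method must therefore dissipate less than $\|U_v\|^2$.

\subsection{The finite element method}
Let $\Lambda\ge2$ and $h\le\Lambda^{-3}$. Constants in $\lesssim$ do not depend on $\Lambda$. Set
\[
d:=\Lambda h^{1/3},\qquad\rho:=(v^2+d^2)^{1/2},\qquad\tau:=h/\rho,\qquad\sigma:=\Lambda^{-3/2}.
\]
Since $h=\sigma^2d^3$ and $d\le1$, we have the following relations, which we use freely:
\begin{equation}\label{eq:scales}
\tau^{1/2}\le\sigma\rho,\quad\tau^{3/2}\le\sigma h,\quad|v|\tau\le h,\quad \tfrac h2\le\tau\le\tfrac hd\le\sigma^2,\quad|\tau'|\le\tfrac\tau\rho,\quad|\tau''|\lesssim\tfrac\tau{\rho^2}.
\end{equation}
For $\phi\in L^2(I)$, let $\psi=G\phi$ solve the two-point problem
\begin{equation}\label{eq:G}
\psi-(\tau\psi')'=\phi,\qquad\psi(\pm1)=0 .
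\end{equation}
On $\Omega$, the operator $G$ acts in $v$ for each fixed $x$. It is self-adjoint and positive, and it commutes with $\partial_x$. The form $(w,G\phi)$ is the inner product dual to \eqref{eq:H} for $M=\operatorname{diag}(0,\tau)$. On $\V\times\V$, define
\[
s_h(W,\Phi):=\sum_e\sum_{k=1}^rh^{2k}\int_e\rho\,[\partial_n^kW]\,\overline{[\partial_n^k\Phi]},\qquad
B_h(W,\Phi):=b(W,G\Phi)+s_h(W,\Phi).
\]
The stationary and semi-discrete methods seek $U\in\V$, respectively $U:[0,T]\to\V$, such that
\begin{align}
B_h(U,\Phi)&=(f,G\Phi)\qquad\forall\,\Phi\in\V,\label{eq:stat}\\
(U_t,G\Phi)+B_h(U,\Phi)&=(f,G\Phi)\qquad\forall\,\Phi\in\V.\label{eq:semi}
\end{align}
Unlike the methods of \cite{Geo,PPT}, they require no additional boundary conditions on $u$.

\subsection{Weighted estimates}
For a weight $\omega(v)$ and $W\in\V$, let
\[
J_\omega(W)^2:=\sum_e\sum_{k=1}^rh^{2k+1}\|\omega[\partial_n^kW]\|_e^2,
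\]
so that $s_h(W,W)=J_{\tau^{-1/2}}(W)^2$. A positive weight with $|\omega'|\lesssim\omega/\rho$ has relative variation $O(h/d)=O(\sigma^2)$ on each patch. Local inverse and interpolation estimates therefore hold with such weights. In particular, $J_\omega(W)\lesssim h\|\omega\nabla W\|\lesssim\|\omega W\|$. Freezing $\omega$ on each triangle also shows that $y=I_h(\omega W)-\omega W$ satisfies
\begin{equation}\label{eq:super}
\|\omega^{-1}y\|+h\|\omega^{-1}y_x\|\lesssim\sigma^2\|W\| .
\end{equation}

\begin{lemma}[Bounds for $G$]\label{lem:G}
Let $\omega=\tau^a$ with $|a|\le1$, and let $\psi=G\phi$. Then
\[
\|\omega\psi\|_I+\|\omega\tau^{1/2}\psi'\|_I+\|\omega\tau\psi''\|_I\lesssim\|\omega\phi\|_I .
\]
\end{lemma}
\begin{proof}
Test \eqref{eq:G} with $\omega^2\psi$. The term containing $\omega'$ is absorbed, because $\tau^{1/2}|\omega'|\le\sigma\omega$ and $\sigma<\frac12$. This bounds the first two norms. For the third, use $\tau\psi''=\psi-\phi-\tau'\psi'$.
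\end{proof}

\begin{lemma}[What the jump penalty controls]\label{lem:J}
Let $\omega=\tau^a$ with $|a|\le1$. Let $A$ be a linear operator acting in $v$ alone, with $\|A\phi\|_I\le m\|\omega\phi\|_I$. For $W\in\V$ and $1\le N\le1/(2h)$,
\begin{gather}
h\|AW_x\|+h^{1/2}\|AW\|_\partial\lesssim\|AW\|+mJ_\omega(W),\label{eq:Ja}\\
h\|AW_x\|\lesssim h\|AW_x\|_{\{|x|<1-Nh\}}+N^rmJ_\omega(W).\label{eq:Jb}
\end{gather}
If $w=AW$ or $w=hAW_x$, and $w_v\in L^2(\Omega)$, then
\begin{equation}\label{eq:Jc}
\|w-\Pi w\|\lesssim h\|w_v\|+mJ_\omega(W).
\end{equation}
\end{lemma}
\begin{proof}
Let $q_p$ agree with $W$ on one triangle at $p$. Taylor expansion across the edges at $p$ bounds $W-q_p$ on the patch by the jumps there. Lemma \ref{lem:glue} then gives
\[
\|\omega(W-\tilde W)\|+h\|\omega(W-\tilde W)_x\|+\sum_{k=r+1}^{r+2}h^k\|\omega\partial_x^k\tilde W\|\lesssim J_\omega(W).
\]
Since $A$ commutes with $\partial_x$, the same holds with $A$ in place of $\omega$ on the left and a factor $m$ on the right.

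For fixed $v$, let $y=A\tilde W(\cdot,v)$. The inequality $h\|y'\|_I\lesssim\|y\|_I+h^{r+1}\|y^{(r+1)}\|_I$ bounds the first term of \eqref{eq:Ja}, and the trace inequality then bounds the second. For \eqref{eq:Jb}, use
\[
\|y'\|_{(1-Nh,1)}\lesssim\|y'\|_{(1-2Nh,1-Nh)}+(Nh)^r\|y^{(r+1)}\|_I
\]
and its analogue at $x=-1$.

For \eqref{eq:Jc}, form $\tilde w$ from $\tilde W$ as $w$ is formed from $W$. Enclose each element patch in a rectangle $S\subset\Omega$ with sides comparable to $h$. On $S$, compare $w$ with its $v$-average, this with the $v$-average of $\tilde w$, and the latter with a polynomial in $x$ of degree $r$. The total distance is
\[
\lesssim h\|w_v\|_S+\|w-\tilde w\|_S+h^{r+1}\|\partial_x^{r+1}\tilde w\|_S .
\]
Summing the squares bounds $\|w-C_hw\|$, and hence $\|w-\Pi w\|$.
\end{proof}

\subsection{Energy estimates}
In what follows $\theta\in\V$ and $\psi=G\theta$. For $\omega\in\{1,\tau^{1/2}\}$, set
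\[
E_\omega^2:=\|\omega\psi_v\|^2+\|\omega\tau^{1/2}\psi_{vv}\|^2+\|\omega\psi\|_\Gamma^2+J_{\omega\tau^{-1/2}}(\theta)^2,\qquad P_\omega:=\|\omega\tau\psi_x\| .
\]
Let $L_\omega:=\|\omega\psi/\rho\|$ if $\omega=\tau^{1/2}$, and $L_\omega:=0$ if $\omega=1$. By Lemma \ref{lem:G}, we may apply \eqref{eq:Ja} to $A=\omega\partial_vG$ and $A=\omega\tau^{1/2}\partial_v^2G$, with weight $\omega\tau^{-1/2}$. Since $\theta=\psi-\tau\psi_{vv}-\tau'\psi_v$, this yields
\begin{equation}\label{eq:E}
h\|\omega\psi_{xv}\|+h^{1/2}\|\omega\psi_v\|_\partial+\|\omega\theta\|_\Gamma\lesssim E_\omega .
\end{equation}

\begin{lemma}[G\aa rding inequality]\label{lem:gar}
There are $c,C>0$ such that, for all large $\Lambda$,
\[
\re b(\theta,\omega^2\psi)+J_{\omega\tau^{-1/2}}(\theta)^2\ge cE_\omega^2-C(P_\omega^2+L_\omega^2).
\]
\end{lemma}
\begin{proof}
Substitute $\theta=\psi-(\tau\psi_v)_v$. By \eqref{eq:scales}, the diffusion term satisfies
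\begin{align*}
-\re(\theta,(\omega^2\psi)_{vv})&=\re(\psi_v,(\omega^2\psi)_v)+\re((\tau\psi_v)_v,(\omega^2\psi)_{vv})\\
&\ge\|\omega\psi_v\|^2+\|\omega\tau^{1/2}\psi_{vv}\|^2-C\sigma E_\omega^2-CE_\omega L_\omega .
\end{align*}
For the transport and inflow terms, integration by parts in $v$ gives
\begin{align*}
(v\theta_x,\omega^2\psi)&=(v\psi_x,\omega^2\psi)+(v\tau\psi_{xv},\omega^2\psi_v)+(\tau(v\omega^2)'\psi_{xv},\psi),\\
\langle\theta,\omega^2\psi\rangle_{\Gamma^-}&=\|\omega\psi\|_{\Gamma^-}^2+\|\omega\tau^{1/2}\psi_v\|_{\Gamma^-}^2+\int_{\Gamma^-}\tau(|v|\omega^2)'\psi_v\bar\psi\,dv .
\end{align*}
Now integrate by parts in $x$ and use $|(v\omega^2)'|\lesssim\omega^2$. The real part of the sum is at least
\[
\tfrac12\|\omega\psi\|_\Gamma^2-CE_\omega P_\omega-C\|\omega\psi_v\|_\partial\|\omega\tau\psi\|_\partial .
\]
Apply \eqref{eq:1d} with $a=h^{1/3}$ to $\omega\tau\psi(\pm1,\cdot)$. Using $\tau\le h^{2/3}/\Lambda$ and \eqref{eq:E},
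\[
\|\omega\tau\psi\|_\partial\lesssim\Lambda^{-1}\big(h^{1/2}\|\omega\psi\|_\Gamma+h\|\omega\psi_v\|_\partial+\|\omega\tau\psi\|_\partial\big),
\]
so $\|\omega\tau\psi\|_\partial\lesssim\Lambda^{-1}h^{1/2}E_\omega$ for large $\Lambda$. The last boundary product is thus $\lesssim\Lambda^{-1}E_\omega^2$. Young's inequality finishes the proof.
\end{proof}

\begin{lemma}[The transport term is dominant]\label{lem:split}
Let $\phi\in L^2(\Omega)$ with $\zeta=G\phi\in\Y$, and put $\Delta(\phi):=b(\theta,\zeta)-(v\psi_x,\phi)$. Then
\begin{equation}\label{eq:Delta}
\Delta(\phi)=(2\tau\psi_{xv}+\tau'\psi_x,\zeta)+\epsilon(\psi_v,\zeta_v)+\epsilon((\tau\psi_v)_v,\zeta_{vv})+\langle\theta,\zeta\rangle_{\Gamma^-}
\end{equation}
and
\[
|\Delta(\phi)|\lesssim(E_\omega+P_\omega)\big(\|\omega^{-1}\tau^{-1/2}\phi\|+\|\omega^{-1}\zeta\|_\Gamma\big).
\]
\end{lemma}
\begin{proof}
Applying the operator in \eqref{eq:G} to $v\psi_x$ shows that $G(v\theta_x)=v\psi_x+G(2\tau\psi_{xv}+\tau'\psi_x)$. This gives \eqref{eq:Delta}. By \eqref{eq:scales} and \eqref{eq:E},
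\[
\|\omega\tau^{1/2}(2\tau\psi_{xv}+\tau'\psi_x)\|+\|\omega\psi_v\|+\|\omega\tau^{-1/2}(\tau\psi_v)_v\|+\|\omega\theta\|_\Gamma\lesssim E_\omega+P_\omega .
\]
Apply the Cauchy--Schwarz inequality, and Lemma \ref{lem:G} with weight $\omega^{-1}\tau^{-1/2}$.
\end{proof}

\section{The stationary Kolmogorov equation}\label{sec:sta}

For $w\in\W$ and $\zeta\in\Y$, let
\[
\|w\|_*:=\|w\|+\|\tau^{1/2}w\|_{\Gamma^+},\qquad\|\zeta\|_\sharp:=\|\tau^{-1}\zeta\|+\|\zeta\|_\Y .
\]
The first norm is at most $\|w\|+h^{1/2}\|w\|_\partial$, so it is equivalent to the $L^2$ norm on $\V$. From \eqref{eq:trace}, \eqref{eq:b} and Lemma \ref{lem:G} we obtain, in turn,
\begin{equation}\label{eq:cont}
\|\tau^{-1/2}\zeta\|_\Gamma\lesssim\|\zeta\|_\sharp,\qquad|b(w,\zeta)|\lesssim\|w\|_*\|\zeta\|_\sharp,\qquad\|G\phi\|_\sharp\lesssim\|\tau^{-1}\phi\|+h\|\tau^{-1}\phi_x\| .
\end{equation}

\begin{lemma}[Averaging in position]\label{lem:av}
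Let $z\in\Y$, extended evenly across $x=\pm1$, and let $z^h$ be its average over $(x-h,x+h)$. Then both $p=z-z^h$ and $p=hz^h_x$ satisfy
\[
h^{-2/3}\|p\|+h^{-1/3}\|p_v\|+\Lambda^{-1}\|\tau^{-1}p\|\lesssim\|z\|_\Y .
\]
\end{lemma}
\begin{proof}
Averaging commutes with $v$ and $\partial_v$, so $h^{-1}\|vp\|+\|p_{vv}\|\lesssim\|z\|_\Y$. By \eqref{eq:1d}, $\|p\|\lesssim h^{-1/3}\|vp\|+h^{1/3}\|p_v\|$. Together with $\|p_v\|^2\le\|p\|\|p_{vv}\|$, this gives the first two bounds. The third follows from $\tau^{-1}\le(|v|+d)/h$.
\end{proof}

\begin{theorem}[C\'ea's lemma in $L^2$]\label{thm:cea}
There is $\Lambda_0$, depending only on $r$, $\epsilon$ and the mesh regularity, with the following property. Let $\Lambda\ge\Lambda_0$ and $h\le\Lambda^{-3}$. For each $w\in\W$ there is a unique $\R w\in\V$ with $B_h(\R w,\Phi)=b(w,G\Phi)$ for all $\Phi\in\V$, and
\[
\|w-\R w\|\lesssim\Lambda^2\inf_{W\in\V}\big(\|w-W\|_*+J_1(W)\big).
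\]
\end{theorem}
\begin{proof}
Let $\theta\in\V$ be real, and write $E,P,L$ for the quantities of \S\ref{sec:met} with $\omega=\tau^{1/2}$. By \eqref{eq:scales} and an inverse inequality, $P+L\lesssim\sigma\|\theta\|$.

\emph{Step 1: a weighted test function.} Let $\Phi=I_h(\tau\theta)$. Applying the operator in \eqref{eq:G} to $\tau\psi$, we find
\[
G\Phi=\tau\psi+G\phi,\qquad\phi:=(\Phi-\tau\theta)+2\tau\tau'\psi_v+(\tau\tau')'\psi .
\]
By \eqref{eq:cont}, \eqref{eq:super} and \eqref{eq:E}, $\|G\phi\|_\sharp\lesssim\sigma E+\sigma^2\|\theta\|$. Freezing $\tau$ near each edge gives $|s_h(\theta,\Phi)-J_1(\theta)^2|\lesssim\sigma^2\|\theta\|^2$. Hence Lemma \ref{lem:gar} implies
\begin{equation}\label{eq:s1}
E^2\lesssim|B_h(\theta,\Phi)|+\sigma^2\|\theta\|^2 .
\end{equation}
We also have $\|G\Phi\|_\sharp+J_{1/\tau}(\Phi)\lesssim\|\theta\|$.

\emph{Step 2: a dual test function.} Let $z\in\Y$ solve $\K^*z=\theta$ with $z=0$ on $\Gamma^+$. Then $\|z\|_\Y\lesssim\|\theta\|$, and $b(w,z)=(w,\theta)$ for all $w\in\W$. Put
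\[
y:=z-(\tau z_v)_v,\qquad y^h:=z^h-\tau'z^h_v ,
\]
so that $z=Gy$ and $y-y^h=(z-z^h)-\tau'(z-z^h)_v-\tau z_{vv}$. Lemma \ref{lem:av} and \eqref{eq:scales} give
\[
\|\tau^{-1}(y-y^h)\|+h\|\tau^{-1}\nabla y^h\|\lesssim\Lambda\|\theta\| .
\]
Let $Z\in\V$ minimise $\|\tau^{-1}(y-Z)\|$. Comparing $Z$ with $C_hy^h$ and using an inverse inequality, we see that the last bound also holds with $Z$ in place of $y^h$. Let $\zeta:=z-GZ=G(y-Z)$. By Lemma \ref{lem:G} and $\|v\zeta_x\|\le\|vz_x\|+h\|\tau^{-1}GZ_x\|$,
\begin{equation}\label{eq:s2}
\|\tau^{-1}(y-Z)\|+\|\zeta\|_\sharp+J_{1/\tau}(Z)\lesssim\Lambda\|\theta\| .
\end{equation}

\emph{Step 3: stability.} We have
\[
\|\theta\|^2=b(\theta,z)=B_h(\theta,Z)-s_h(\theta,Z)+\Delta(y-Z)+(v\psi_x,y-Z).
\]
By Lemma \ref{lem:split}, \eqref{eq:cont} and \eqref{eq:s2}, the two middle terms are $\lesssim\Lambda(E+\sigma\|\theta\|)\|\theta\|$.

For the last term, let $q=\tau v\psi_x$. Then $\|q\|\lesssim\|\theta\|$, and $h\|q_v\|\lesssim\sigma^2\|\theta\|+E$ by \eqref{eq:E}. Since $q=hA\theta_x$ with $A=(v/\rho)G$, estimate \eqref{eq:Jc} gives $\|q-\Pi q\|\lesssim\sigma^2\|\theta\|+E$. By the orthogonality defining $Z$, and by \eqref{eq:super},
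\[
|(v\psi_x,y-Z)|=\big|\big(q-\tau^{-1}I_h(\tau\Pi q),\tau^{-1}(y-Z)\big)\big|\lesssim\Lambda(E+\sigma\|\theta\|)\|\theta\| .
\]
Now insert \eqref{eq:s1}. Because $\Lambda\sigma=\Lambda^{-1/2}$ is small, we obtain
\begin{equation}\label{eq:s3}
\|\theta\|^2\lesssim|B_h(\theta,Z)|+\Lambda^2|B_h(\theta,\Phi)| .
\end{equation}
In particular $B_h$ is non-degenerate, and $\R$ is well defined.

\emph{Step 4: the error.} For $W\in\V$, take $\theta=\R w-W$ and $\eta=w-W$. Then
\[
B_h(\theta,\Phi)=b(\eta,G\Phi)-s_h(W,\Phi),\qquad
B_h(\theta,Z)=(\eta,\theta)-b(\eta,\zeta)-s_h(W,Z).
\]
Use \eqref{eq:cont}, the bound $|s_h(W,\cdot)|\le J_1(W)J_{1/\tau}(\cdot)$ and Steps 1 and 2 in \eqref{eq:s3}. This gives $\|\theta\|\lesssim\Lambda^2(\|\eta\|_*+J_1(W))$.
\end{proof}

\begin{corollary}[Optimal convergence]\label{cor:rates}
Under the conditions of Theorem \ref{thm:cea}, for integers $1\le k\le r+1$ and $w\in H^k(\Omega)$,
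\begin{equation}\label{eq:rates}
\|w-\R w\|+h\|\nabla(w-\R w)\|\lesssim\Lambda^2h^k\|w\|_{H^k}.
\end{equation}
If $u$ is the stationary solution with data $f\in L^2(\Omega)$, then $U=\R u$ is the solution of \eqref{eq:stat}, and
\begin{equation}\label{eq:rough}
\|u-U\|\lesssim\Lambda^2h^{2/3}\|f\| .
\end{equation}
\end{corollary}
\begin{proof}
For \eqref{eq:rates}, take $W=C_hw$. Its jumps are estimated by subtracting a polynomial on each patch. The gradient bound follows from an inverse inequality for $\R w-W$.

For \eqref{eq:rough}, take $W=C_hu^h$ and $\eta=u-W$. Lemma \ref{lem:av} gives $\|\eta\|+h\|\nabla W\|\lesssim h^{2/3}\|f\|$, which also bounds $J_1(W)$. Finally, by \eqref{eq:trace},
\[
\|\tau^{1/2}\eta\|_\Gamma^2\lesssim\|\eta\|\big(\|\eta\|+h^{2/3}\|vu_x\|+h\|W_x\|\big)\lesssim h^{4/3}\|f\|^2.\qedhere
\]
\end{proof}

\begin{remark}[Rough solutions]
Even smooth data generally produce singularities at $(\pm1,0)$ \cite{DMR}, which is why we include \eqref{eq:rough}. Its order cannot be improved within $\V$. In the notation of \S\ref{sec:bar}, take $u=(\phi_x)_\delta$ with $\delta^3=ch$ and $c$ small. An inverse inequality gives $|(u,W)|\le\frac12\|u\|\|W\|$ on $\V$. So the distance from $u$ to $\V$ is $\gtrsim\|u\|\gtrsim h^{2/3}\|\K u\|$.
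\end{remark}

\section{The time-dependent Kolmogorov equation}\label{sec:tim}

Lemma \ref{lem:gar} leaves the defect $\|\tau\psi_x\|^2$, so energy alone does not give stability. We control the defect through the commutator of $\partial_v$ with the transport operator.

\begin{proposition}[Uniform resolvent bound]\label{prop:res}
After enlarging $\Lambda_0$, let $\Lambda\ge\Lambda_0$ and $h\le\Lambda^{-3}$. Suppose that $\re\lambda\ge0$, $g\in L^2(\Omega)$, and $\theta\in\V$ satisfies
\begin{equation}\label{eq:res}
\lambda(\theta,G\Phi)+B_h(\theta,\Phi)=(g,G\Phi)\qquad\forall\,\Phi\in\V .
\end{equation}
Then $\|\theta\|+E_1+P_1\lesssim\|g\|$.
\end{proposition}
\begin{proof}
Let $Q^2:=E_1^2+P_1^2+\re\lambda\,\|\psi\|^2+\|g\|^2$. Poincar\'e's inequality in $v$ gives $\|\psi\|+\|\theta\|\lesssim E_1$. Taking $\Phi=\theta$ and using Lemma \ref{lem:gar}, we find
\begin{equation}\label{eq:Q}
Q\lesssim\|g\|+P_1 .
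\end{equation}
It suffices to bound $P_1$ by a small multiple of $Q$.

\emph{Step 1: the transport residual.} Let $R=\lambda\psi+v\psi_x$. Equation \eqref{eq:res} reads
\begin{equation}\label{eq:R}
(R,\Phi)=(g,G\Phi)-s_h(\theta,\Phi)-\Delta(\Phi).
\end{equation}
We have $\|G\Phi\|_\Gamma\le h^{1/2}\|\tau^{-1/2}G\Phi\|_\partial\lesssim\|\tau^{-1/2}\Phi\|$. Lemma \ref{lem:split} therefore gives $|(R,\Phi)|\lesssim Q\|\tau^{-1/2}\Phi\|$ on $\V$.

Let $\kappa=(1+|\lambda|\tau)^{-1}$, so that $|\kappa'|\le\kappa/\rho$, and put $w=\kappa\tau^{1/2}R$. Choosing $\Phi=I_h(\kappa\tau^{1/2}\Pi w)$ and using \eqref{eq:super}, we get $\|\Pi w\|\lesssim Q+\sigma^2\|w\|$. Next,
\[
w=\tau^{-1/2}a_1\psi+\tau^{-1/2}a_2\,h\psi_x,\qquad a_1=\lambda\kappa\tau,\quad a_2=\kappa v/\rho,
\]
where $|a_i|+\rho|a_i'|\lesssim1$. By \eqref{eq:scales}, $h$ times the $v$ derivative of either summand has norm
\[
\lesssim\|\psi_v\|+h\|\psi_{xv}\|+\|\psi\|+h\|\psi_x\|\lesssim Q .
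\]
Estimate \eqref{eq:Jc}, with weight $\tau^{-1/2}$, now gives $\|w-\Pi w\|\lesssim Q$. Hence $\|w\|\lesssim Q$.

Let $X=i\operatorname{Im}\lambda+v\partial_x$. Since $\kappa^2\tau\re\lambda\le1$, it follows that $\|\kappa\tau^{1/2}X\psi\|\lesssim Q$.

\emph{Step 2: the commutator.} Let $N\ge1$ with $2Nh\le1$, and set
\[
\varphi:=\kappa^2\tau^2\min\{1,(1-|x|)/(Nh)\}.
\]
Test the identity $\psi_x=(X\psi)_v-X\psi_v$ with $\varphi\psi_x$. As $\varphi$ vanishes at $x=\pm1$, integration by parts gives
\[
(\varphi\psi_x,\psi_x)=-\big(X\psi,(\varphi\psi_x)_v\big)-\big((\varphi\psi_v)_x,X\psi\big)+(v\varphi_x\psi_v,\psi_x).
\]
By \eqref{eq:scales}, we have $|v\varphi_x|\le\tau/N$ and
\[
|(\varphi\psi_x)_v|+|(\varphi\psi_v)_x|\lesssim\sigma\kappa\tau^{1/2}\big(h|\psi_{xv}|+\tau|\psi_x|+|\psi_v|\big).
\]
Thus $(\varphi\psi_x,\psi_x)\lesssim(\sigma+N^{-1})Q^2$. To remove the cut-off, apply \eqref{eq:Jb} to $A=\kappa\rho^{-1}G$ with weight $\tau^{-1/2}$, for which $m\lesssim\sigma$. We obtain
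\[
\|\kappa\tau\psi_x\|\lesssim\nu Q,\qquad\nu:=\sigma^{1/2}+N^{-1/2}+N^r\sigma .
\]

\emph{Step 3: removing $\kappa$.} Pointwise,
\[
(1-\kappa)|\psi|/\rho=\kappa\tau|\lambda\psi|/\rho\le\sigma|w|+\kappa\tau|\psi_x| .
\]
So \eqref{eq:Ja}, with $A=(1-\kappa)\rho^{-1}G$ and the same weight, gives $\|(1-\kappa)\tau\psi_x\|\lesssim\nu Q$. Altogether $P_1\lesssim\nu Q$. Choose first $N$ and then $\Lambda_0$ so large that this term is absorbed in \eqref{eq:Q}.
\end{proof}

\begin{theorem}[Stability and optimal convergence in time]\label{thm:time}
Let $\Lambda\ge\Lambda_0$ and $h\le\Lambda^{-3}$, and let $U$ solve \eqref{eq:semi} with $f\in L^2(0,T;L^2(\Omega))$. There is $\gamma_0>0$ such that, if $U(0)=0$ and $0\le\gamma\le\gamma_0$,
\begin{equation}\label{eq:stab}
\|e^{\gamma t}U\|_{L^2(0,T;L^2)}\lesssim\|e^{\gamma t}f\|_{L^2(0,T;L^2)} .
\end{equation}
If the solution $u$ of \eqref{eq:kol} lies in $H^1(0,T;H^k(\Omega))$ for an integer $1\le k\le r+1$, and $U(0)=\R u(0)$, then
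\[
\|u-U\|_{L^2(0,T;L^2)}+h\|\nabla(u-U)\|_{L^2(0,T;L^2)}\lesssim\Lambda^2h^k\|u\|_{H^1(0,T;H^k)} .
\]
Neither $\gamma_0$ nor the constants depend on $h$ or $T$.
\end{theorem}
\begin{proof}
If $\re\lambda\ge-\gamma_0$, apply Proposition \ref{prop:res} with $\lambda+\gamma_0$ and $g+\gamma_0\theta$. For small $\gamma_0$ this again gives $\|\theta\|\lesssim\|g\|$. Hence all homogeneous solutions of the finite-dimensional system \eqref{eq:semi} decay faster than $e^{-\gamma_0t}$. Extend $f$ by zero beyond $T$. The Laplace transform and Plancherel's theorem give \eqref{eq:stab}.

The difference $U-\R u$ solves \eqref{eq:semi} with zero initial value and forcing $u_t-\R u_t$. Now use \eqref{eq:stab} with $\gamma=0$, \eqref{eq:rates} and an inverse inequality.
\end{proof}

For the control problem we need one more fact. Let $\Ss$ and $\Ss_h$ map $f$ to the exact and the discrete solution, with zero initial value in the time-dependent case. From now on $\Lambda\ge\Lambda_0$ is fixed, and constants may depend on it.

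\begin{lemma}[Convergence in operator norm]\label{lem:norm}
As $h\to0$, the norm of $\Ss-\Ss_h$ on $L^2(0,T;L^2(\Omega))$ tends to zero, uniformly in $T$.
\end{lemma}
\begin{proof}
Let $\lambda=i\beta$ with $\beta$ real, and let $\|g\|=1$. Put $u=(\lambda+\K)^{-1}g$ and let $\theta$ solve \eqref{eq:res}. By Plancherel's theorem, it suffices to show that $\|u-\theta\|\to0$ uniformly in $\beta$ and $g$. With $S$ and $S_h$ the stationary solution operators,
\[
u-\theta=\big(1-\lambda(\lambda+\K)^{-1}\big)(S-S_h)(g-\lambda\theta).
\]
So $\|u-\theta\|\lesssim(1+|\beta|)^2h^{2/3}$ by \eqref{eq:rough}. This settles the range $|\beta|\le h^{-1/4}$. For larger $|\beta|$ we show that $u$ and $\theta$ are both small.

We claim that, for $\phi\in H^1(\Omega)$ vanishing at $v=\pm1$,
\begin{equation}\label{eq:weak}
|(\psi,X\phi)|\lesssim h^{-1/6}\|\phi_v\|+\|\phi\|_\partial+h^{1/3}\big(\|\phi_x\|+|\beta|\|\phi\|\big).
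\end{equation}
Since $\|\psi\|_\Gamma\lesssim1$, it is enough to bound $(R,\phi)$. Let $\Phi=C_h\phi$. By \eqref{eq:R},
\[
(R,\phi)=(R,\phi-\Phi)+(g,G\Phi)-s_h(\theta,\Phi)+\Delta(\phi-\Phi)-\Delta(\phi).
\]
By $\|\kappa\tau^{1/2}R\|\lesssim1$ and Lemma \ref{lem:split}, the first four terms are $\lesssim\|\phi\|+h^{1/2}\|\nabla\phi\|+h^{1/3}|\beta|\|\phi\|$. For the last, let $\zeta=G\phi$. Testing \eqref{eq:G} with $-\zeta_{vv}$ gives $\|\zeta_v\|+\|\tau^{1/2}\zeta_{vv}\|\lesssim\|\phi_v\|$. Together with $\|\zeta\|_\Gamma\le\|\phi\|_\partial$, this bounds the last three terms of \eqref{eq:Delta}. The first equals $-(\psi_x,2\tau\zeta_v+\tau'\zeta)$, which is at most a constant times
\[
P_1\big(\|\zeta_v\|+\|\zeta/\rho\|\big)\lesssim d^{-1/2}\|\phi_v\| .
\]
This proves \eqref{eq:weak}. The same bound holds with $u$ in place of $\psi$, because $Xu=g+\epsilon u_{vv}$ and $\|u_v\|+\|u\|_\Gamma\lesssim1$.

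We finish with a standard velocity averaging multiplier (compare \cite{Bou}). Extend $\psi$ by zero in $x$ and take its unitary Fourier transform, with frequency $k$. For $0<a\le1$, set
\[
\xi=\beta+vk,\qquad\ell=a(|\beta|+|k|),\qquad\hat\phi=\frac{i\xi}{\xi^2+\ell^2}\,\hat\psi .
\]
Since $\|\psi_v\|\lesssim1$, we have $\|\phi_x\|+|\beta|(\|\phi\|+\|\phi_v\|)+|\beta|^{1/2}\|\phi\|_\partial\lesssim a^{-2}$. Treating $|k|\ge|\beta|/2$ and $|k|<|\beta|/2$ separately gives $\int_I\ell^2(\xi^2+\ell^2)^{-1}dv\lesssim a$. Also $\sup_v|\hat\psi|\lesssim\|\hat\psi_v\|_I$. For $|\beta|\ge h^{-1/4}$, therefore,
\[
\|\psi\|^2=\iint\frac{\ell^2|\hat\psi|^2}{\xi^2+\ell^2}\,dv\,dk-(\psi,X\phi)\lesssim a+a^{-2}h^{1/12}.
\]
Take $a=h^{1/36}$. The same argument applies to $u$, and $\|\theta-\psi\|\lesssim h^{1/3}E_1$.
\end{proof}

\section{Optimal control}\label{sec:oc}

We treat stationary and space-time control together. Accordingly, the pair $(\mathbb L,\mathbb H^k)$ denotes either $(L^2(\Omega),H^k(\Omega))$ or $(L^2(0,T;L^2(\Omega)),H^1(0,T;H^k(\Omega)))$. Let $\alpha>0$ and $\mathcal D\in\mathbb L$. Let $\mathcal F\subset\mathbb L$ be non-empty, closed and convex, with metric projection $\mathcal P$. Box constraints are an example. We minimise
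\[
\tfrac12\|\Ss f-\mathcal D\|_{\mathbb L}^2+\tfrac\alpha2\|f\|_{\mathbb L}^2\qquad\text{over }f\in\mathcal F .
\]
This is the cost functional of \cite{PPT} with $M=0$. The optimal triple is characterised by
\[
u=\Ss f,\qquad z=\Ss^*(\mathcal D-u),\qquad f=\mathcal P(z/\alpha).
\]
The reflection $(t,x)\mapsto(T-t,-x)$ turns the adjoint equation into \eqref{eq:kol}. Applying our method on the reflected mesh and reflecting back defines an approximation $\Ss_h^\dagger$ of $\Ss^*$, for which all the above results hold. It is not the transpose of $\Ss_h$. Leaving the control undiscretised as in \cite{Hin}, we solve
\begin{equation}\label{eq:kkt}
U=\Ss_hF,\qquad Z=\Ss_h^\dagger(\mathcal D-U),\qquad F=\mathcal P(Z/\alpha).
\end{equation}

\begin{theorem}[Optimal convergence for the control problem]\label{thm:oc}
Fix $\Lambda\ge\Lambda_0$ and $\alpha>0$. There are $h_0,C>0$, independent of $T$, $\mathcal D$ and $\mathcal F$, such that \eqref{eq:kkt} has a unique solution for $h\le h_0$. If $u,z\in\mathbb H^k$ for an integer $1\le k\le r+1$, then
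\[
\|f-F\|_{\mathbb L}+\|u-U\|_{\mathbb L}+\|z-Z\|_{\mathbb L}+h\|\nabla(u-U)\|_{\mathbb L}+h\|\nabla(z-Z)\|_{\mathbb L}\le Ch^k\big(\|u\|_{\mathbb H^k}+\|z\|_{\mathbb H^k}\big).
\]
In the stationary case, the first three errors are at most $Ch^{2/3}(\|f\|+\|\mathcal D\|)$ with no regularity assumption.
\end{theorem}
\begin{proof}
By \eqref{eq:rough} or Lemma \ref{lem:norm}, $\|\Ss_h^\dagger\Ss_h-\Ss^*\Ss\|\le\alpha/2$ for small $h$. Thus $\alpha+\Ss_h^\dagger\Ss_h$ is coercive with constant $\alpha/2$. System \eqref{eq:kkt} is a variational inequality on $\mathcal F$ for this operator, so it is uniquely solvable by the Lions--Stampacchia theorem.

Adding the exact and discrete variational inequalities gives $\alpha\|f-F\|_{\mathbb L}^2\le(z-Z,f-F)_{\mathbb L}$. Moreover,
\[
z-Z=\eta-\Ss_h^\dagger\Ss_h(f-F),\qquad\eta:=(\Ss^*-\Ss_h^\dagger)(\mathcal D-u)-\Ss_h^\dagger(\Ss-\Ss_h)f .
\]
Hence $\alpha\|f-F\|_{\mathbb L}\le2\|\eta\|_{\mathbb L}$. The discrete operators are uniformly bounded, so the first three errors are at most a constant times
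\[
\|(\Ss-\Ss_h)f\|_{\mathbb L}+\|(\Ss^*-\Ss_h^\dagger)(\mathcal D-u)\|_{\mathbb L}.
\]
Corollary \ref{cor:rates} or Theorem \ref{thm:time} bounds these two terms. The gradient estimates follow by comparison with Cl\'ement interpolants and an inverse inequality.
\end{proof}

\section{Concluding remarks}

On oblique meshes, no mesh-dependent choice within the family of matrices used in \cite{PPT} gives the optimal order, because dissipating the full velocity gradient already causes locking. Passing to a dual inner product removes the obstruction. It gives the optimal orders on all sufficiently fine quasi-uniform triangulations and keeps long-time stability. Hypocoercivity is no longer built into the scheme, but its commutator is what proves that stability.

The result has limits. The constants depend on $\epsilon$, and we have not computed $\Lambda_0$ or run numerical experiments. The matrices couple basis functions whose supports meet a common vertical line, and we have assumed that $G$ and all integrals are evaluated exactly. The kernel of $G$ is concentrated on the scale $\tau^{1/2}$, which suggests truncating it. The effects of truncation, quadrature and time discretisation remain to be analysed, as do locally refined meshes and higher dimensions.

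\begin{thebibliography}{99}
\bibitem{AFJK} A.~K. Aziz, D.~A. French, S. Jensen and R.~B. Kellogg, Origins, analysis, numerical analysis, and numerical approximation of a forward-backward parabolic problem, \emph{M2AN} 33 (1999), 895--922.
\bibitem{BS} I. Babu\v ska and M. Suri, On locking and robustness in the finite element method, \emph{SIAM J. Numer. Anal.} 29 (1992), 1261--1293.
\bibitem{Bou} F. Bouchut, Hypoelliptic regularity in kinetic equations, \emph{J. Math. Pures Appl.} 81 (2002), 1135--1159.
\bibitem{Ghost} E. Burman, Ghost penalty, \emph{C. R. Math. Acad. Sci. Paris} 348 (2010), 1217--1220.
\bibitem{Bur} E. Burman, Robust error estimates in weak norms for advection dominated transport problems with rough data, arXiv:1303.1964.
\bibitem{BH} E. Burman and P. Hansbo, Edge stabilization for Galerkin approximations of convection-diffusion-reaction problems, \emph{Comput. Methods Appl. Mech. Engrg.} 193 (2004), 1437--1453.
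\bibitem{DMR} A.-L. Dalibard, F. Marbach and J. Rax, A nonlinear forward-backward problem, arXiv:2203.11067.
\bibitem{DG} Z. Dong and E.~H. Georgoulis, Hypocoercivity-preserving space-time Galerkin methods for kinetic Fokker--Planck equations, arXiv:2606.29621.
\bibitem{DGH1} Z. Dong, E.~H. Georgoulis and P.~J. Herbert, A hypocoercivity-exploiting stabilised finite element method for Kolmogorov equation, arXiv:2401.12921.
\bibitem{DGH2} Z. Dong, E.~H. Georgoulis and P.~J. Herbert, Asymptotic numerical hypocoercivity of the space-time discontinuous Galerkin method for the Kolmogorov equation, arXiv:2505.19222.
\bibitem{Geo} E.~H. Georgoulis, Hypocoercivity-compatible finite element methods for the long-time computation of Kolmogorov's equation, \emph{SIAM J. Numer. Anal.} 59 (2021), 173--194.
\bibitem{Hin} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005), 45--61.
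\bibitem{HSS} P. Houston, C. Schwab and E. S\"uli, Discontinuous $hp$-finite element methods for advection-diffusion-reaction problems, \emph{SIAM J. Numer. Anal.} 39 (2002), 2133--2163.
\bibitem{HS} P. Houston and E. S\"uli, Stabilised $hp$-finite element approximation of partial differential equations with nonnegative characteristic form, \emph{Computing} 66 (2001), 99--119.
\bibitem{JP} C. Johnson and J. Pitk\"aranta, An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation, \emph{Math. Comp.} 46 (1986), 1--26.
\bibitem{Pag} C.~D. Pagani, On forward-backward parabolic equations in bounded domains, \emph{Boll. Un. Mat. Ital. B} (5) 13 (1976), 336--354.
\bibitem{Pet} T.~E. Peterson, A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation, \emph{SIAM J. Numer. Anal.} 28 (1991), 133--140.
\bibitem{PPT} A. Pim, T. Pryer and A. Trenam, Optimal control of a kinetic equation, arXiv:2412.10747.
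\bibitem{RW} H.~H. Rachford and M.~F. Wheeler, An $H^{-1}$-Galerkin procedure for the two-point boundary value problem, in \emph{Mathematical Aspects of Finite Elements in Partial Differential Equations}, Academic Press, 1974.
\bibitem{Sch} A.~H. Schatz, An observation concerning Ritz--Galerkin methods with indefinite bilinear forms, \emph{Math. Comp.} 28 (1974), 959--962.
\bibitem{Vil} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009), no. 950.
\end{thebibliography}

\end{document}
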